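\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Sharp Error Bounds for Gradient-$L^0$ Constraints]{Sharp Error Bounds for the DC-Reformulation of Gradient-$L^0$-Constrained Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bound on the measure of the support of $\nabla u$ can be written as $\phi(u)=0$, where $\phi(u)$ is the difference of the $L^1$-norm and the largest-$K$-norm of $|\nabla u|^2$.
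We determine how well $\phi(u)\le t$ controls the $H^1_0$-distance from $u$ to the feasible set in dimension $d\ge2$.
On the unit ball of $H^1_0\cap H^{1+\varepsilon}$, the worst-case distance has order $t^{1/4}$ for $\varepsilon<1/2$ and $t^{\varepsilon/(1+2\varepsilon)}$ for $\varepsilon>1/2$, with a logarithmic correction at $\varepsilon=1/2$.
For linear finite elements in the unit ball of $H^1_0$, on any sufficiently fine quasi-uniform mesh with $N$ cells, the order is $\min\{t^{1/6},Nt^{1/2}\}$.
For objectives that are smooth and strongly convex in $H^1_0$, the worst-case error in the optimal value of the discrete penalty method has order $\min\{\hat\rho^{-1/2},N/\hat\rho\}$, where $\hat\rho\ge1$ is the mesh-scaled penalty parameter.
For the non-squared penalty, the scaled worst-case threshold for exactness has order $N^{1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

Functions whose gradient vanishes on most of the domain serve as models for piecewise constant images and signals; see, e.g., \citet{SWFU,FG}.
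The most direct way to obtain such functions from an optimization problem is to bound the size of the support of the gradient.
This constraint is nonconvex and is given by a discontinuous functional, so algorithms usually work with a continuous substitute.

For cardinality constraints in $\R^n$, \citet{GTT} use the difference of the $\ell_1$-norm and the largest-$K$-norm, which is a difference of convex (DC) functions.
\citet{DW} carried this idea over to function spaces.
\citet{DHHM} then treated the problem
\begin{equation}\label{eq:problem}
	\begin{aligned}
		\text{Minimize}\quad & f(u)\quad\text{where } u\in U\\
		\text{s.\,t.}\quad & \|\nabla u\|_0\le K,
	\end{aligned}
\end{equation}
with $U=H^1_0(\Omega)\cap H^{1+\varepsilon}(\Omega)$ as the main example.
They replace it by
\begin{equation}\label{eq:penalized}
	\begin{aligned}
		\text{Minimize}\quad & f(u)+\rho\,\phi(u)\quad\text{where } u\in U\\
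		\text{with}\quad & \phi(u)\coloneqq\bigl\||\nabla u|^2\bigr\|_{L^1}-\bigl||\nabla u|^2\bigr|_K .
	\end{aligned}
\end{equation}
They prove that weak accumulation points of global minimizers as $\rho\to\infty$ solve \eqref{eq:problem}, and they obtain the same result for a finite element discretization.
They also show that the discrete penalty is in general not exact.
Their convergence results give no rate and do not say how $\rho$ should depend on the mesh.

Such information comes from an error bound, that is, an estimate of the distance to the feasible set in terms of $\phi$.
One might expect the exponent $1/2$, since $\phi(u)^{1/2}$ is exactly the $L^2$-distance from $\nabla u$ to the vector fields with support of measure at most $K$.
However, the nearest such field need not be a gradient.

\subsection*{Contributions}

We determine the optimal error bounds, up to constant factors, for homogeneous Dirichlet conditions in every dimension $d\ge2$.
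Distances are measured in $H^1_0(\Omega)$.

In function space, the best exponent on bounded subsets of $U$ is
\[
	\max\Bigl\{\frac14,\frac{\varepsilon}{1+2\varepsilon}\Bigr\};
\]
see Theorem~\ref{thm:continuous}.
Thus no finite amount of smoothness yields the exponent $1/2$.
In the range $\varepsilon<1/2$, where linear finite elements are conforming, the fractional regularity does not improve the exponent at all.

Discretization makes the bound worse.
For linear finite elements that are bounded in $H^1_0$, on quasi-uniform meshes of size $h$ with $N$ cells, the best mesh-independent exponent is $1/6$.
The exponent $1/2$ holds on each fixed mesh, but its best constant has order $N$ (Theorem~\ref{thm:discrete}).
For objectives that are smooth and strongly convex in $H^1_0$, and for $\hat\rho\coloneqq\rho h^2\ge1$, the worst-case error of the penalized optimal value has order $\min\{\hat\rho^{-1/2},N/\hat\rho\}$ (Theorem~\ref{thm:rates}).
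The first-order rate that is usual for quadratic penalties is therefore guaranteed only once $\hat\rho$ has order $N^2$.
Finally, we find the exactness threshold of the non-squared penalty, and we show that no other continuous, nondecreasing profile makes the penalty exact uniformly in the mesh (Theorem~\ref{thm:exact}).

All statements on penalized problems concern global minimizers.
They are worst-case statements: the objectives in the lower bounds depend on $\rho$ and on the mesh, and a particular problem may behave better.

The closest earlier result on exactness that we know is due to \citet[Lemma~6]{YG}.
For cardinality constraints on $Dx$, with $D$ a matrix, they give a sufficient penalty parameter in terms of the smallest nonzero singular values of row submatrices of $D$.
That result also covers d-stationary points, but it does not determine the dependence on the mesh.
Our upper bounds use three known ideas.
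Lemma~\ref{lem:lamination} is the lamination of \citet{KS}; the same trade-off between volume and norm appears in the Lusin theorem of \citet{Alberti}, and the upper bound with exponent $1/4$ is a quick consequence of it.
The three regimes in Lemma~\ref{lem:volume} are familiar from fractional phase transitions; see \citet{SV}.
Rounding with a random threshold is standard for labeling problems; see \citet{KT}.
To our knowledge, the examples and the resulting sharp orders are new.

\subsection*{Structure}

Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:continuous} treats the function space setting.
Section~\ref{sec:discrete} treats the finite element setting and does not depend on Section~\ref{sec:continuous}.

\section{Notation and Preliminaries}\label{sec:notation}

Throughout, $\Omega\subseteq\R^d$ is a bounded, connected Lipschitz domain, $d\ge2$, $\mu$ is the Lebesgue measure, and $0<K<\mu(\Omega)$.
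On $H^1_0(\Omega)$ we use
\[
	(u,v)\coloneqq\int_\Omega\nabla u\cdot\nabla v\dmu,\qquad\|u\|\coloneqq(u,u)^{1/2},
\]
and $\dist$ refers to this norm.
We write $\supp(\nabla u)\coloneqq\{x\in\Omega\mid\nabla u(x)\ne0\}$ and $\|\nabla u\|_0\coloneqq\mu(\supp(\nabla u))$.

The largest-$K$-norm of $w\in L^1(\Omega)$ is $|w|_K\coloneqq\sup\{\int_A|w|\dmu\mid\mu(A)\le K\}$.
The supremum is attained by a set of measure $K$ \citep[Theorem~3.6]{DW}.
Hence
\begin{equation}\label{eq:phi}
	\phi(u)=\min\Bigl\{\int_{\Omega\setminus A}|\nabla u|^2\dmu\Bigm|A\subseteq\Omega,\ \mu(A)=K\Bigr\}.
\end{equation}

Sobolev spaces of fractional order carry the Slobodeckij norm, and $|\cdot|_{H^\varepsilon}$ is the seminorm of highest order.
We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.
These constants, the generic positive constants $c$ and $C$, and the meaning of ``small'' may depend on $\Omega$, $K$ and the parameters $\varepsilon$, $\sigma$, $\Lambda$ introduced below, and on nothing else unless stated.

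\section{Error Bounds for Gradient Sparsity in Function Space}\label{sec:continuous}

\begin{assumption}[Continuous setting]
We fix $\varepsilon\ge0$ and equip the space $U\coloneqq H^1_0(\Omega)\cap H^{1+\varepsilon}(\Omega)$ with the norm of $H^{1+\varepsilon}(\Omega)$.
\end{assumption}

The feasible set $F\coloneqq\{u\in U\mid\|\nabla u\|_0\le K\}$ is a cone.
The best possible error bound on the unit ball is
\[
	\omega(t)\coloneqq\sup\{\dist(u,F)\mid\|u\|_U\le1,\ \phi(u)\le t\}.
\]
To treat all $\varepsilon$ at once, we define for small $\theta>0$
\[
	a(\theta)\coloneqq
	\begin{cases}
		1, & \varepsilon<1/2,\\
		|\log\theta|^{-1/2}, & \varepsilon=1/2,\\
		\theta^{\varepsilon-1/2}, & \varepsilon>1/2.
	\end{cases}
\]
For the upper bound, we concentrate the small part of $\nabla u$ on a set of measure about $\theta$.
We then recover this volume from the part of $\Omega$ where $\nabla u$ is large.

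\begin{lemma}[Lamination]\label{lem:lamination}
Let $u\in H^1_0(\Omega)$, and let $\vartheta\colon\Omega\to(0,1]$ be measurable and bounded away from zero, with $\int_\Omega\vartheta\dmu<K$.
Then
\[
	\dist(u,F)^2\le\int_\Omega(\vartheta^{-1}-1)\,|\nabla u|^2\dmu .
\]
\end{lemma}
\begin{proof}
Fix $0<\kappa<K-\int_\Omega\vartheta\dmu$.
Both sides are continuous in $u\in H^1_0(\Omega)$.
By mollifying compactly supported piecewise affine functions, we may therefore assume that $u\in C_c^\infty(\Omega)$ has constant gradient $p_j$ on each of finitely many disjoint open simplices $T_j\subseteq\Omega$, where $\mu(\Omega\setminus\bigcup_jT_j)<\kappa$.
Choose $\chi_j\in C_c^\infty(T_j;[0,1])$ equal to one on open sets $T_j'$ that still satisfy $\mu(\Omega\setminus\bigcup_jT_j')<\kappa$.

Let $\vartheta_j$ be the mean of $\vartheta$ over $T_j$.
The step function on $(0,1)$ that equals $-1$ on an interval of length $1-\vartheta_j$ and $\vartheta_j^{-1}-1$ elsewhere has mean zero and squared $L^2$-norm $\vartheta_j^{-1}-1$.
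So for $\delta>0$ there is a smooth $1$-periodic $b_j$ with $b_j'=-1$ on that interval and $\int_0^1(b_j')^2\le\vartheta_j^{-1}-1+\delta$.
Define $v_n\in C_c^\infty(\Omega)$ by
\[
	v_n(x)\coloneqq u(x)+\frac1n\sum_{j\colon p_j\ne0}\chi_j(x)\,b_j(n\,p_j\cdot x).
\]
On $T_j'$ we have $\nabla v_n=(1+b_j'(n\,p_j\cdot x))\,p_j$.
Periodic averaging gives
\begin{gather*}
	\limsup_{n\to\infty}\|\nabla v_n\|_0\le\kappa+\sum_j\vartheta_j\,\mu(T_j)<K,\\
	\limsup_{n\to\infty}\|v_n-u\|^2\le\sum_j(\vartheta_j^{-1}-1+\delta)\,|p_j|^2\mu(T_j).
\end{gather*}
By Jensen's inequality, $\vartheta_j^{-1}\mu(T_j)\le\int_{T_j}\vartheta^{-1}\dmu$.
Now let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:balls}
There are constants $\kappa,r_0>0$ with the following property.
If $A\subseteq\Omega$ has measure $K$ and $0<r\le r_0$, then $\Omega$ contains at least $c\,r^{1-d}$ disjoint balls of radius $r$, in each of which the density of $A$ lies in $[\kappa,1-\kappa]$.
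\end{lemma}
\begin{proof}
Put $m\coloneqq\frac12\min\{K,\mu(\Omega)-K\}$ and $\kappa\coloneqq m/(4\mu(\Omega))$.
Choose connected Lipschitz domains $\Omega''\Subset\Omega'\Subset\Omega$ with $\mu(\Omega\setminus\Omega'')\le m$.
For small $r$ and $x\in\Omega'$, the ball $B_r(x)$ lies in $\Omega$.
Let $q(x)$ be the density of $A$ in this ball.
Then $|\nabla q|\lesssim1/r$, and Fubini's theorem gives $\int_{\Omega'}q\dmu\ge\mu(A\cap\Omega'')\ge m$.
Likewise $\int_{\Omega'}(1-q)\dmu\ge m$.

The truncation $\tilde q\coloneqq\min\{\max\{q,\kappa\},1-\kappa\}$ therefore has its mean over $\Omega'$ in $[3\kappa,1-3\kappa]$.
Outside $X\coloneqq\{x\in\Omega'\mid\kappa<q(x)<1-\kappa\}$, it differs from this mean by at least $2\kappa$.
The Poincar\'e inequality yields
\[
	2\kappa\,\mu(\Omega'\setminus X)\lesssim\int_{\Omega'}|\nabla\tilde q|\dmu\lesssim\mu(X)/r,
\]
so $\mu(X)\gtrsim r$.
Take a maximal $2r$-separated subset of $X$ as the set of centers.
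\end{proof}

\begin{lemma}[Cost of recovering volume]\label{lem:volume}
Let $\|u\|_U\le1$, let $A\subseteq\Omega$ have measure $K$, and put $Z\coloneqq\Omega\setminus A$.
For small $\theta>0$ there is $G\subseteq A$ with $\mu(G)=\theta$ and
\[
	\int_G|\nabla u|^2\dmu\lesssim\int_Z|\nabla u|^2\dmu+a(\theta)^2\,\theta .
\]
\end{lemma}
\begin{proof}
Write $V\coloneqq\nabla u$.
Choose $G\subseteq A$ of measure $\theta$ and $\lambda\ge0$ such that $|V|\le\lambda$ on $G$ and $|V|\ge\lambda$ on $A\setminus G$.
Then $\int_G|V|^2\dmu\le\lambda^2\theta$, and $G$ minimizes the integral of $|V|^2$ among subsets of $A$ of measure at least $\theta$.

If $\varepsilon<1/2$, it suffices to note that $\lambda^2(K-\theta)\le1$.

Let $\varepsilon>1/2$.
Apply Lemma~\ref{lem:balls} with $r=C\theta$, where $C$ is so large that the balls cover a part of $A$ of measure at least $\theta$.
On each ball $B$, the Bramble--Hilbert lemma \citep[for fractional orders, see][]{DS} gives a polynomial field $P$ of degree less than $\varepsilon$ with
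\[
	\|V-P\|_{L^2(B)}\lesssim r^\varepsilon|V|_{H^\varepsilon(B)}.
\]
Since $\mu(B\cap Z)\ge\kappa\,\mu(B)$, we also have $\|P\|_{L^2(B)}\lesssim\|P\|_{L^2(B\cap Z)}$.
This follows by scaling and compactness, because a nonzero polynomial vanishes only on a null set.
Hence
\[
	\int_B|V|^2\dmu\lesssim\int_{B\cap Z}|V|^2\dmu+\theta^{2\varepsilon}|V|_{H^\varepsilon(B)}^2 .
\]
Summation over the balls and the minimality of $G$ prove the claim.

Let $\varepsilon=1/2$.
We may assume $\lambda^2\theta>4\int_Z|V|^2\dmu$.
Then $G'\coloneqq\{x\in Z\mid|V(x)|>\lambda/2\}$ has measure at most $\theta$.
If $C$ is large and $C\theta\le r\le r_0$, then $G\cup G'$ has density at most $\kappa/2$ in at least half of the balls from Lemma~\ref{lem:balls}.
In each of these, both $\{|V|\ge\lambda\}$ and $\{|V|\le\lambda/2\}$ have density at least $\kappa/2$.
Therefore
\[
	\iint_{\{(x,y)\in\Omega^2\,\mid\,|x-y|<2r\}}|V(x)-V(y)|^2\,\mathrm{d}x\,\mathrm{d}y\gtrsim r^{1-d}\,\lambda^2r^{2d}.
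\]
Multiplying by $r^{-d-2}$ and integrating over $r\in[C\theta,r_0]$, we obtain $\lambda^2|\log\theta|\lesssim|V|_{H^{1/2}(\Omega)}^2\lesssim1$.
\end{proof}

The matching example is a slightly tilted plateau with a thin, steep rim.
It is accompanied by ramps that use up the rest of the permitted support.

\begin{lemma}[Tilted plateau]\label{lem:plateau}
For small $\theta>0$ there is $u\in C_c^\infty(\Omega)$ with
\[
	\|u\|_U\lesssim a(\theta)^{-1},\qquad\phi(u)\lesssim\theta^2,\qquad\dist(u,F)\gtrsim\theta^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix balls $B_0,\dots,B_J\Subset\Omega$ with disjoint closures and $\sum_{j\ge1}\mu(B_j)>K$.
After a translation, $B_0=B_{2R}(0)$.
Fix a smooth $\zeta\colon\R\to[0,1]$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$.
On $B_0$ we set
\[
	u(x)\coloneqq\theta\,x_1\,\zeta\Bigl(\frac{R+\theta-|x|}{\theta}\Bigr),
\]
and we denote the rim by $\Sigma\coloneqq\{R<|x|<R+\theta\}$.
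For $j\ge1$ write $B_j=B_{r_j}(y_j)$.
Choose $\alpha$ such that the union $A_0$ of the annuli $\{\alpha r_j<|x-y_j|<r_j\}$ has measure $K-\mu(\Sigma)$.
For small $\theta$, the number $\alpha$ stays in a compact subset of $(0,1)$.
On $B_j$ we set
\[
	u(x)\coloneqq\int_{|x-y_j|}^{r_j}\zeta\Bigl(\frac{s-\alpha r_j}{\theta}\Bigr)\,\zeta\Bigl(\frac{r_j-s}{\theta}\Bigr)\,\mathrm{d}s,
\]
and $u\coloneqq0$ outside the balls.
The choice $A=A_0\cup\Sigma$ in \eqref{eq:phi} gives $\phi(u)\le\theta^2\mu(B_R(0))$.

The field $V\coloneqq\nabla u$ is bounded uniformly in $\theta$.
For each fixed $k\ge1$, we have $|D^kV|\lesssim\theta^{-k}$ on a set of measure $\lesssim\theta$, and $|D^kV|\lesssim1$ elsewhere.
Hence $\|DV\|_{L^1}\lesssim1$ and $\|V\|_{H^k}\lesssim\theta^{1/2-k}$.
This gives the bound on $\|u\|_U$ for $\varepsilon=0$ and, by interpolation, for $\varepsilon\ge1$.
It also gives $\|V(\cdot+\xi)-V\|_{L^2(\R^d)}^2\lesssim\min\{|\xi|,|\xi|^2/\theta\}$.
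So for $0<\varepsilon<1$,
\[
	|V|_{H^\varepsilon(\Omega)}^2\lesssim\int_0^{\operatorname{diam}\Omega}\min\{r,r^2/\theta\}\,r^{-1-2\varepsilon}\,\mathrm{d}r\lesssim a(\theta)^{-2}.
\]

To bound the distance, it suffices to consider $v\in F$ with $\|u-v\|^2\le\theta$.
We have $|\nabla u|=1$ on a subset of $A_0$ of measure at least $K-C\theta$, and $\nabla v$ vanishes on at most measure $\theta$ of this subset.
Since $\|\nabla v\|_0\le K$, the set
\[
	E\coloneqq\Sigma\cup\bigl(B_0\cap\supp(\nabla v)\bigr)
\]
has measure $\lesssim\theta$.
Fix $\eta\in C_c^\infty(B_0)$ with $\eta(x)=x_2$ on $B_R(0)$.
The field $\tau\coloneqq(\partial_2\eta,-\partial_1\eta,0,\dots,0)$ is divergence-free and equals $(1,0,\dots,0)$ on $B_R(0)$.
Thus
\[
	0=\int_{B_0}\tau\cdot\nabla(u-v)\dmu=\theta\,\mu(B_R(0)\setminus E)+\int_E\tau\cdot\nabla(u-v)\dmu .
\]
It follows that $\theta\lesssim\mu(E)^{1/2}\|u-v\|\lesssim\theta^{1/2}\|u-v\|$.
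\end{proof}

\begin{theorem}[Sharp error bound in function space]\label{thm:continuous}
For small $t>0$,
\[
	\omega(t)\asymp
	\begin{cases}
		t^{1/4}, & 0\le\varepsilon<1/2,\\
		t^{1/4}\,|\log t|^{-1/4}, & \varepsilon=1/2,\\
		t^{\varepsilon/(1+2\varepsilon)}, & \varepsilon>1/2.
	\end{cases}
\]
\end{theorem}
\begin{proof}
Write $t=a(\theta)^2\theta^2$ with $\theta$ small.
In all three cases, the claim is $\omega(t)\asymp a(\theta)\,\theta^{1/2}$.
The lower bound follows by multiplying the function from Lemma~\ref{lem:plateau} by $c\,a(\theta)$.

Now let $\|u\|_U\le1$ and $\phi(u)\le t$.
Let $A$ attain the minimum in \eqref{eq:phi}, and take $G$ from Lemma~\ref{lem:volume}.
Set $\vartheta\coloneqq\theta/(2\mu(\Omega))$ on $\Omega\setminus A$, $\vartheta\coloneqq1/2$ on $G$, and $\vartheta\coloneqq1$ on $A\setminus G$.
Then $\int_\Omega\vartheta\dmu<K$, and Lemma~\ref{lem:lamination} gives
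\[
	\dist(u,F)^2\lesssim t/\theta+t+a(\theta)^2\theta\lesssim a(\theta)^2\theta .\qedhere
\]
\end{proof}

The next result uses the hypotheses on $f$ from \citet[Section~3]{DHHM}.

\begin{corollary}
Let $\varepsilon>0$.
Suppose that $f\colon U\to\R\cup\{+\infty\}$ is convex, lower semicontinuous, bounded from below, radially unbounded, and finite at some point of $F$.
Then global minimizers $u_\rho$ of \eqref{eq:penalized} satisfy $\dist(u_\rho,F)=O(\omega(1/\rho))$ as $\rho\to\infty$.

Conversely, for each large $\rho$ there is such an $f$, with values in $[0,1]\cup\{+\infty\}$ and with domain in the unit ball of $U$, for which $\dist(u_\rho,F)\gtrsim\omega(1/\rho)$.
\end{corollary}
\begin{proof}
Comparison with a feasible point of finite value shows that $\|u_\rho\|_U$ and $\rho\,\phi(u_\rho)$ are bounded.
The first claim follows from Theorem~\ref{thm:continuous} by scaling.

For the second, choose $u$ with $\|u\|_U\le1$, $\phi(u)\le1/(2\rho)$ and $\dist(u,F)\gtrsim\omega(1/\rho)$.
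Set $f(su)\coloneqq1-s$ for $s\in[0,1]$, and $f\coloneqq+\infty$ elsewhere.
Since $s\mapsto1-s+\rho s^2\phi(u)$ is strictly decreasing on $[0,1]$, we have $u_\rho=u$.
\end{proof}

\section{Error Bounds for Gradient Sparsity in a Discretized Setting}\label{sec:discrete}

The proof of Lemma~\ref{lem:lamination} uses arbitrarily thin layers.
On a mesh, a layer is at least one cell thick, and this changes the exponent.

\subsection{Discretization, Penalty Terms, Objectives}

\begin{assumption}[Discrete setting]
The domain $\Omega$ is polyhedral and carries a conforming mesh of $N$ closed simplices, called cells.
Every cell has diameter at most $h$ and contains a ball of radius $\sigma h$.
Here $\sigma>0$ is fixed and $h$ is small.
\end{assumption}

In particular, $\mu(S)\asymp h^d\asymp1/N$ for every cell $S$, and every vertex has a bounded number of neighbors.
Let $U_h\subseteq H^1_0(\Omega)$ be the space of continuous, piecewise affine functions, and let $F_h\coloneqq\{u\in U_h\mid\|\nabla u\|_0\le K\}$.

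We call a union $Z$ of cells \emph{admissible} if $\mu(\Omega\setminus Z)\le K$.
The discrete penalty of \citet[Section~4]{DHHM} and the non-squared variant in their stopping criterion are
\begin{align*}
	\phi_h(u)&\coloneqq\min_{Z\text{ admissible}}\ \sum_{S\subseteq Z}\mu(S)\sum_{\text{edges }[x,y]\text{ of }S}|u(x)-u(y)|^2,\\
	\psi_h(u)&\coloneqq\min_{Z\text{ admissible}}\ \sum_{S\subseteq Z}\mu(S)\sum_{\text{edges }[x,y]\text{ of }S}|u(x)-u(y)|.
\end{align*}
Both vanish exactly on $F_h$.
They involve differences rather than difference quotients, so we also use the scaled versions
\begin{equation}\label{eq:scaled}
	\begin{aligned}
		\Phi(u)&\coloneqq h^{-2}\phi_h(u)\asymp\min_{Z\text{ admissible}}\int_Z|\nabla u|^2\dmu,\\
		\Psi(u)&\coloneqq h^{-1}\psi_h(u)\asymp\min_{Z\text{ admissible}}\int_Z|\nabla u|\dmu .
	\end{aligned}
\end{equation}
The Cauchy--Schwarz inequality gives $\Psi^2\lesssim\Phi$.
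With $\hat\rho=\rho h^2$, we have $\rho\,\phi_h=\hat\rho\,\Phi$.

Fix $\Lambda\ge1$.
Let $\cC$ be the class of differentiable $f\colon U_h\to\R$ such that, with respect to $\|\cdot\|$ and its dual norm, $f$ is $\Lambda^{-1}$-strongly convex, $f'$ is $\Lambda$-Lipschitz, and $\|f'(0)\|\le\Lambda$.
For suitable $\Lambda$, this class contains the energy minimization and optimal control objectives of \citet[Section~5]{DHHM} without the fractional term.
Our lower bounds only use
\[
	f_b(u)\coloneqq\tfrac12\|u-b\|^2\quad\text{with } b\in U_h,\ \|b\|\le1 .
\]
Up to a constant, $f_b$ is the Dirichlet energy with a load in the unit ball of $H^{-1}(\Omega)$.

\subsection{Upper Bounds by Rounding}

We first show that an excess of support can be removed at a proportional cost.

\begin{lemma}[Restoring feasibility]\label{lem:restore}
Let $v,y\in U_h$ and $\|\nabla v\|_0\le K+\theta$ with $\theta\ge0$.
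Then there is $w\in F_h$ with
\[
	\|w-v\|^2+|(y,w-v)|\lesssim(\theta+h^d)\,(\|v\|^2+\|y\|^2).
\]
\end{lemma}
\begin{proof}
We may assume $\|\nabla v\|_0>K$.
Put $\kappa\coloneqq K/(4\mu(\Omega))$ and tile $\R^d$ by cubes of side $H\coloneqq12dh/\kappa$.
Call a cube \emph{rich} if it lies in $\Omega$ and $\supp(\nabla v)$ has density at least $\kappa$ in it.
For small $h$, the cubes in $\Omega$ cover all of $\Omega$ but measure $K/4$.
Those among them that are not rich contain at most measure $K/4$ of the support.
So there are at least $K/(2H^d)$ rich cubes.

To \emph{flatten} a rich cube $Q$, let $Q'$ be the concentric closed cube of side $H-4h$.
Replace the values of $v$ at all vertices in $Q'$ by the value of $v$ at the center of $Q$.
Only cells in the interior of $Q$ are affected, so different cubes can be flattened independently.
The new function $w$ is constant on the concentric cube of side $H-6h$.
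Its gradient is thus supported on at most measure $6dhH^{d-1}=\kappa H^d/2$ of $Q$, and the support has shrunk by at least $\kappa H^d/2$.
The vertex values change by at most $CH\|\nabla v\|_{L^\infty(Q')}\lesssim h^{1-d/2}\|\nabla v\|_{L^2(Q)}$.
Hence
\begin{equation}\label{eq:flatten}
	\|\nabla(w-v)\|_{L^2(Q)}\lesssim\|\nabla v\|_{L^2(Q)}.
\end{equation}

It suffices to flatten $n\coloneqq\lceil2\theta/(\kappa H^d)\rceil$ rich cubes.
If there are fewer than $n$, then $\theta+h^d\gtrsim1$, and we take $w=0$.
Otherwise we choose the $n$ rich cubes with the smallest values of $\int_Q(|\nabla v|^2+|\nabla y|^2)\dmu$.
These values sum to at most $2nH^dK^{-1}(\|v\|^2+\|y\|^2)$, and $nH^d\lesssim\theta+h^d$.
The claim follows from \eqref{eq:flatten} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $u\in U_h$ with $\|u\|\le R$, and let $f\in\cC$.
With constants that may also depend on $R$,
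\begin{align}
	\dist(u,F_h)&\lesssim\min\{\Psi(u)^{1/3},\,N\,\Psi(u)\},\label{eq:upper-dist}\\
	\min_{F_h}f-f(u)&\lesssim\min\{\Psi(u)^{2/3},\,N^{1/2}\,\Psi(u)\}.\label{eq:upper-value}
\end{align}
\end{proposition}
\begin{proof}
Choose an admissible $Z$ with $s\coloneqq\int_Z|\nabla u|\dmu\asymp\Psi(u)$.
We have $s\lesssim1$ and may assume $s>0$.
Let $\eta>0$, and let $\xi$ be uniformly distributed in $[0,1)$.
Define $v_\xi$ by its vertex values
\[
	v_\xi(x)\coloneqq\eta h\,\Bigl\lfloor\frac{u(x)}{\eta h}+\xi\Bigr\rfloor .
\]
Zero values are preserved, so $v_\xi\in U_h$.
Since $\E\lfloor z+\xi\rfloor=z$ for $z\in\R$, we have $\E v_\xi=u$.
Moreover, $\|v_\xi-u\|\lesssim\eta$.
The probability that $v_\xi$ is non-constant on a cell $S$ is at most $(\max_Su-\min_Su)/(\eta h)$.
Therefore $\theta_\xi\coloneqq\mu(Z\cap\supp(\nabla v_\xi))$ satisfies
\[
	\E\theta_\xi\le s/\eta,\qquad\|\nabla v_\xi\|_0\le K+\theta_\xi .
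\]
Note that either $\theta_\xi=0$ or $\theta_\xi\gtrsim h^d$.

First take $\eta=s^{1/3}$.
Then $\|v_\xi\|\lesssim1$ and $\|f'(v_\xi)\|\lesssim1$.
If $\theta_\xi=0$, put $w_\xi\coloneqq v_\xi$.
Otherwise apply Lemma~\ref{lem:restore} to $v_\xi$, with $y$ the Riesz representative of $f'(v_\xi)$.
In both cases we obtain $w_\xi\in F_h$ with
\[
	\|w_\xi-v_\xi\|^2\lesssim\theta_\xi,\qquad f(w_\xi)\le f(v_\xi)+C\theta_\xi .
\]
Because $\E v_\xi=u$, the linear term in the expansion of $f$ around $u$ has mean zero, and $\E f(v_\xi)\le f(u)+C\eta^2$.
Taking expectations, we see that both $\dist(u,F_h)^2$ and $\min_{F_h}f-f(u)$ are at most $C(\eta^2+s/\eta)=2Cs^{2/3}$.
This proves the first bound in each of \eqref{eq:upper-dist} and \eqref{eq:upper-value}.

Next take $\eta=CNs$, with $C$ so large that $\E\theta_\xi$ is less than the volume of every cell.
Then $\theta_\xi=0$ for some $\xi$.
The corresponding function $w\coloneqq v_\xi$ satisfies
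\[
	w\in F_h,\qquad\nabla w=0\text{ on }Z,\qquad\|u-w\|\lesssim Ns,
\]
which completes \eqref{eq:upper-dist}.

It remains to prove the second bound in \eqref{eq:upper-value}.
Put $\lambda\coloneqq N^{3/2}s$.
If $\lambda\ge1$, it follows from the first bound.
If $\lambda<1$, we extrapolate and set $\tilde u\coloneqq w+(u-w)/\lambda$.
Then
\[
	\|\tilde u-w\|\lesssim N^{-1/2},\qquad\|\tilde u\|\lesssim1,\qquad\int_Z|\nabla\tilde u|\dmu=N^{-3/2}.
\]
The first bound, applied to $\tilde u$, gives $f(\tilde u)\ge\min_{F_h}f-C/N$.
Since $u=\lambda\tilde u+(1-\lambda)w$ and $f-\frac\Lambda2\|\cdot\|^2$ is concave,
\[
	f(u)\ge\lambda f(\tilde u)+(1-\lambda)f(w)-\tfrac\Lambda2\,\lambda\,\|\tilde u-w\|^2\ge\min_{F_h}f-C\lambda/N .
\]
Finally, $\lambda/N=N^{1/2}s$.
\end{proof}

\subsection{A Matching Example on Every Mesh}

The example consists of long folded wires, each running at distance about $h$ from a connected ground.
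The function is zero on the ground and grows slowly along the wire.
A feasible approximation has two options.
It can be constant on both, which changes the gradient between them along much of the wire.
Or it can be non-constant on one of their cells, and then it has to give up support elsewhere.

\begin{proposition}\label{prop:example}
Let $1\le L\le N$ and $0<\beta\le L^{-1/2}$.
There are $b\in U_h$ and an admissible $Z$ such that
\begin{enumerate}
	\item[(i)] $\|b\|\le1$, and $|\nabla b|\gtrsim1$ on $\Omega\setminus Z$,
	\item[(ii)] $\dist(b,F_h)\asymp\beta$,
	\item[(iii)] $|\nabla b|\lesssim\beta/L$ on $Z$.
\end{enumerate}
The statement remains true with \textup{(iii)} replaced by
\begin{enumerate}
	\item[(iii$'$)] $|\nabla b|\le\beta$ on $Z$, and $\mu(Z\cap\supp(\nabla b))\lesssim1/L$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: Wires and grounds.}
For an integer $k\ge2$, put $n\coloneqq k^d$.
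Let the wire $\Gamma$ be a path of unit lattice edges that visits every point of $\{1,\dots,k\}^d$ exactly once, row by row.
Let the ground $\Gamma'$ be the union of those unit edges of the shifted grid $\{\frac12,\dots,k+\frac12\}^d$ that do not meet $\Gamma$.

The ground is connected and contains all points of the shifted grid.
Indeed, for $d\ge3$ no shifted edge meets $\Gamma$.
For $d=2$ the outer frame of the shifted grid is intact, and every shifted line between two rows is crossed by $\Gamma$ exactly once, so both remaining pieces are attached to the frame.
The sets $\Gamma$ and $\Gamma'$ are disjoint unions of edges of the lattice $\frac12\mathbb{Z}^d$.
They have distance at least $1/2$ from each other and from the boundary of the box $[0,k+1]^d$.

Fix a closed cube $Q\subseteq\Omega$ with $\mu(Q)<\frac12\min\{K,\mu(\Omega)-K\}$, and a constant $c_1$ with $\mu(S)\ge c_1h^d$ for all cells.
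Take $k\coloneqq\max\{2,\lceil c_0L^{1/d}\rceil\}$ and scale the box by $10h$.
Its side is then at most $C(c_0+h)$.
If the constant $c_0$ and $h$ are small, we can place $J$ copies of the scaled box, with disjoint interiors, in $Q$, where
\begin{equation}\label{eq:counts}
	n\asymp L,\qquad J\asymp N/L,\qquad c_1J\ge2^{d+2}.
\end{equation}

\emph{Step 2: The set $Z$.}
Let $P_1$ and $P_2$ be the sets of vertices of the cells that meet a wire or a ground, respectively.
They are disjoint.
For a set $P$ of vertices, let $Z(P)$ be the union of the cells with all vertices in $P$.

Start with $P$ consisting of $P_1$, $P_2$ and the vertices on $\partial\Omega$.
Then $Z(P)$ lies in the union of $Q$ and the $h$-neighborhood of $\partial\Omega$, so it is not admissible.
Now add the vertices outside $Q$ to $P$, one at a time.
Once all are added, $\Omega\setminus Z(P)$ lies in the $h$-neighborhood of $Q$, so $Z(P)$ is admissible.
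Each step adds at most measure $(2h)^d$.
We stop as soon as $Z\coloneqq Z(P)$ is admissible.
Then
\begin{equation}\label{eq:slack}
	K-(2h)^d<\mu(\Omega\setminus Z)\le K,\qquad P\cap Q=P_1\cup P_2 .
\end{equation}

\emph{Step 3: The function $b$.}
Label the vertices by uniformly bounded positive integers such that neighbors get different labels.
Let $u_0\in U_h$ vanish on $P$ and equal $h$ times the label at all other vertices.
Then $\nabla u_0=0$ on $Z$, so $u_0\in F_h$.
Every other cell has two vertex values that differ by at least $h$.
Hence $1\le|\nabla u_0|\lesssim1$ on $\Omega\setminus Z$.

In each box, let $p_1,\dots,p_n$ be the lattice points of the wire in the order of the path.
For $x\in P_1$, choose $j(x)$ such that the edge $[p_{j(x)},p_{j(x)+1}]$ is within distance $h$ of $x$.
Let $\zeta(s)\coloneqq s$ for (iii), and let $\zeta$ be the indicator function of $(\frac12,\infty)$ for (iii$'$).
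Define $e\in U_h$ by
\[
	e(x)\coloneqq c_2\,h\,\zeta(j(x)/n)\quad\text{for }x\in P_1,
\]
and by $e(x)\coloneqq0$ at all other vertices.
The constant $c_2$ is so small that $|\nabla e|\le1/2$.
Put $b\coloneqq u_0+\beta e$.
Then $\|b\|\lesssim1$, $|\nabla b|\ge1/2$ on $\Omega\setminus Z$, and $\dist(b,F_h)\le\beta\|e\|\lesssim\beta$.

Consider a cell $S\subseteq Z$ on which $\nabla e\ne0$.
It has a vertex in $P_1$ and thus lies within distance $2h$ of a wire.
The wire has distance at least $5h$ from its ground and from the boundary of its box.
By \eqref{eq:slack}, all vertices of $S$ therefore belong to $P_1$ and to this wire.
For two such vertices $x,y$, the edges with indices $j(x)$ and $j(y)$ have distance at most $3h<10h$.
So they intersect, and $|j(x)-j(y)|\le1$.
For the first choice of $\zeta$, this gives $|\nabla e|\lesssim1/n$ on $S$, and hence (iii).
For the second choice, $S$ lies within distance $2h$ of the edge with index $\lfloor n/2\rfloor$.
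Such cells have total measure $\lesssim Jh^d\asymp1/L$, which gives (iii$'$).

\emph{Step 4: The lower bound on the distance.}
Let $w\in F_h$ and $z\coloneqq b-w$.
Call a box \emph{cut} if $w$ is non-constant on some cell that meets its wire or its ground.
Such a cell lies in $Z$ and in the box.

Suppose that at least $J/2$ boxes are cut.
Then $\mu(Z\cap\supp(\nabla w))\ge c_1h^dJ/2$.
By $\|\nabla w\|_0\le K$, \eqref{eq:slack} and \eqref{eq:counts}, the gradient of $w$ vanishes on a subset of $\Omega\setminus Z$ of measure at least
\[
	c_1h^dJ/2-(2h)^d\ge c_1h^dJ/4\asymp1/L\ge\beta^2 .
\]
There $|\nabla z|\ge1/2$, so $\|z\|\gtrsim\beta$.

Otherwise at least $J/2$ boxes are not cut.
In such a box, $w$ is constant on the wire and constant on the ground, since both are connected.
The function $u_0$ vanishes on both, and $e$ vanishes on the ground.
The points $q_j\coloneqq p_j+5h\,(1,\dots,1)$ lie on the ground, so
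\[
	z(p_j)-z(q_j)=\beta\,e(p_j)-\gamma
\]
with a number $\gamma$ that does not depend on $j$.
The vertices $x$ of a cell containing $p_j$ have $j(x)\in\{j-1,j\}$.
Hence $e(p_j)\le c_2h\,\zeta(1/3)$ for the first $\lfloor n/3\rfloor$ indices, and $e(p_j)\ge c_2h\,\zeta(2/3)$ for the last $\lfloor n/3\rfloor$ indices.
Whatever $\gamma$ is, we have $|z(p_j)-z(q_j)|\ge c_2\beta h/6$ for all $j$ in one of these two groups.

For each such $j$, the segment $[p_j,q_j]$ meets a cell on which $|\nabla z|\gtrsim\beta$.
These cells are distinct, because the segments in all boxes have mutual distance at least $5h$.
By \eqref{eq:counts}, we get $\|z\|^2\gtrsim Jn\,h^d\beta^2\asymp\beta^2$.

This proves (ii).
Multiplying $b$ by a constant in $(0,1]$ achieves $\|b\|\le1$ and preserves the other properties.
\end{proof}

\begin{theorem}[Sharp discrete error bound]\label{thm:discrete}
For all $0<t\le1$,
\[
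	\sup\{\dist(u,F_h)\mid u\in U_h,\ \|u\|\le1,\ \Phi(u)\le t\}\asymp\min\{t^{1/6},\,N\,t^{1/2}\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:upper-dist} and $\Psi^2\lesssim\Phi$.
For the lower bound, put $L\coloneqq\min\{t^{-1/3},N\}$ and $\beta\coloneqq L\,t^{1/2}$.
Then $\beta\le L^{-1/2}$, and $\beta$ is the right-hand side of the claim.
Proposition~\ref{prop:example} and \eqref{eq:scaled} give $b$ with $\Phi(b)\lesssim\beta^2/L^2=t$ and $\dist(b,F_h)\asymp\beta$.
Take $u=c\,b$ with a small constant $c$.
\end{proof}

\subsection{Consequences for the Penalty Method}

For $f\in\cC$, the error in the optimal value is
\[
	\Delta_\rho(f)\coloneqq\min_{F_h}f-\min_{U_h}\,(f+\rho\,\phi_h)\ge0 .
\]
Both minima exist by coercivity and continuity.

\begin{theorem}[Sharp rates of the penalty method]\label{thm:rates}
For all $\rho$ with $\hat\rho=\rho h^2\ge1$,
\begin{align*}
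	\sup_{f\in\cC}\Delta_\rho(f)&\asymp\min\{\hat\rho^{-1/2},\,N/\hat\rho\},\\
	\sup_{f\in\cC}\,\sup_{u_\rho}\,\dist(u_\rho,F_h)&\asymp\min\{\hat\rho^{-1/4},\,N^{3/2}/\hat\rho\},
\end{align*}
where $u_\rho$ ranges over the global minimizers of $f+\rho\,\phi_h$ on $U_h$.
\end{theorem}
\begin{proof}
From $f(u_\rho)\le f(0)$ and strong convexity we get $\|u_\rho\|\le2\Lambda^2$.
Put $s\coloneqq\Psi(u_\rho)$.
By \eqref{eq:upper-value},
\[
	0\le\Delta_\rho(f)\le C\min\{s^{2/3},N^{1/2}s\}-c\,\hat\rho\,s^2 .
\]
Hence $s\lesssim\min\{\hat\rho^{-3/4},N^{1/2}/\hat\rho\}$.
Inserting this in the last display and in \eqref{eq:upper-dist} proves both upper bounds.

For the lower bounds, take $f=f_b$ with $b$ and $Z$ from Proposition~\ref{prop:example}\,(i)--(iii).
Put $D\coloneqq\dist(b,F_h)\asymp\beta$ and $\Delta\coloneqq\Delta_\rho(f_b)$.
Since $\min_{F_h}f_b=D^2/2$, we have $\|u_\rho-b\|^2\le D^2-2\Delta$.
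Therefore
\begin{equation}\label{eq:gap-to-dist}
	\dist(u_\rho,F_h)\ge D-(D^2-2\Delta)^{1/2}\ge\Delta/D\gtrsim\Delta/\beta .
\end{equation}
Testing the penalized problem with $b$ gives
\[
	\Delta\ge D^2/2-\hat\rho\,\Phi(b)\ge(c-C\hat\rho/L^2)\,\beta^2 .
\]
Fix a constant $C_1\ge1$ with $C/C_1^2\le c/2$.
If $C_1\hat\rho^{1/2}\le N$, we choose $L=C_1\hat\rho^{1/2}$ and $\beta=L^{-1/2}$.
Then $\Delta\gtrsim\hat\rho^{-1/2}$, and \eqref{eq:gap-to-dist} gives $\dist(u_\rho,F_h)\gtrsim\hat\rho^{-1/4}$.

If $C_1\hat\rho^{1/2}>N$, we choose $L=N$ and $\beta=c_3N^{-1/2}$.
By (i) and (ii), the constant $c_3\in(0,1]$ can be taken so small that $D^2<\int_S|\nabla b|^2\dmu$ for every cell $S\not\subseteq Z$.
Let $w\in F_h$ be nearest to $b$, and let $Z'$ be the union of the cells on which $w$ is constant.
Then $Z'$ is admissible and $Z'\subseteq Z$.
For $\lambda\in[0,1]$ and $u\coloneqq w+\lambda(b-w)$, we find
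\[
	f_b(u)\le(1-\lambda)D^2/2,\qquad\Phi(u)\lesssim\lambda^2\int_{Z'}|\nabla b|^2\dmu\lesssim\lambda^2N^{-3}.
\]
Thus $\Delta\ge c\lambda/N-C\hat\rho\lambda^2/N^3$.
Take $\lambda=c_4N^2/\hat\rho$ with a small constant $c_4$, so that in particular $\lambda\le1$.
Then $\Delta\gtrsim N/\hat\rho$, and \eqref{eq:gap-to-dist} gives $\dist(u_\rho,F_h)\gtrsim N^{3/2}/\hat\rho$.
\end{proof}

\begin{remark}
For small $\delta$, Theorem~\ref{thm:rates} shows that $\Delta_\rho\le\delta$ on $\cC$ requires $\hat\rho\gtrsim\min\{\delta^{-2},N/\delta\}$.
Such parameters can slow down the DC algorithm.
In \citet[Section~4.3]{DHHM}, its step reads
\[
	\nabla f(u^{k+1})+2\rho Mu^{k+1}=2\rho M_Iu^k,
\]
with matrices $0\preceq M_I\preceq M$ and $\|u\|_M\coloneqq(u^\top Mu)^{1/2}\asymp h\|u\|$.
Test this equation with $u^{k+1}$ and use $f'(u)\,u\ge f'(0)\,u\ge-\Lambda\|u\|$.
The result is $\|u^{k+1}\|_M\le\|u^k\|_M+C/(\rho h)$.
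For the initial guess $u^0=0$, we obtain $\|u^k\|\lesssim k/\hat\rho$, so at least $c\hat\rho$ steps are needed to reach a function of norm one.
This does not apply to the experiments in that paper that start at the unconstrained minimizer.
\end{remark}

Dropping the square makes the penalty exact on each mesh, but not uniformly in the mesh.

\begin{theorem}[Threshold for exact penalization]\label{thm:exact}
There are constants $c,C>0$ with the following properties.
\begin{enumerate}
	\item[(i)] If $\rho h\ge CN^{1/2}$, then for every $f\in\cC$, the global minimizers of $f+\rho\,\psi_h$ on $U_h$ are exactly those of $f$ on $F_h$.
	\item[(ii)] If $\rho h\le cN^{1/2}$, then for some $f\in\cC$, no point of $F_h$ is a global minimizer of $f+\rho\,\psi_h$.
	\item[(iii)] Let $g\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $g(0)=0$.
	If $\rho\,g(N^{-1/2})\le c$, then for some $f\in\cC$, no point of $F_h$ is a global minimizer of
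	\[
		u\mapsto f(u)+\rho\min_{Z\text{ admissible}}\int_Zg(|\nabla u|)\dmu .
	\]
	In particular, if $g$ is continuous at zero, no fixed $\rho$ makes this penalty exact on $\cC$ for all fine meshes.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): A global minimizer $u$ of $f+\rho\,\psi_h$ exists and satisfies $\|u\|\le2\Lambda^2$.
By \eqref{eq:upper-value},
\[
	\rho h\,\Psi(u)\le\min_{F_h}f-f(u)\lesssim N^{1/2}\,\Psi(u).
\]
For large $C$, this forces $\Psi(u)=0$.
So every global minimizer is feasible, and the two problems have the same optimal value and the same minimizers.

(ii) and (iii): Apply Proposition~\ref{prop:example} with $L=N$ and $\beta=N^{-1/2}$.
Then $f_b(b)=0$ and $\min_{F_h}f_b\gtrsim1/N$.
With property (iii) of the proposition, $\rho\,\psi_h(b)\lesssim\rho hN^{-3/2}$.
With property (iii$'$),
\[
	\rho\int_Zg(|\nabla b|)\dmu\lesssim\rho\,g(N^{-1/2})/N .
\]
If $c$ is small, then in each case the penalized objective at $b$ is less than $\min_{F_h}f_b$.
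\end{proof}

\end{document}
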